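# The Price of First-In-First-Out for Multicommodity Flows with Flow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route guidance for road traffic leads to multicommodity flows over time in which transit times grow with congestion and no flow overtakes other flow on an arc (first-in-first-out, FIFO). Time-expanded graphs capture the first feature by giving up the second. We show what this costs and that the cost cannot be avoided. We study the quickest flow problem with $k$ commodities and $n$ nodes, where flow may be stored and reordered at nodes. The results cover every link model that satisfies three conditions relating it to capacities and steady-state transit times. These include the inflow-dependent, the load-dependent, and the kinematic wave model.

First, all FIFO models in this class have the same optimal time horizon up to a factor of 12. Second, rounding a static flow gives an $O(\min\{k,\log n\})$-approximation in all of them simultaneously. Third, this is nearly best possible, even for acyclic networks with affine transit time functions. FIFO can increase the optimal time horizon by a factor of $\Omega(k)$ and of $\Omega(\log n/\log\log n)$. In every FIFO model of the class and for every $\epsilon>0$, approximation within $k^{1-\epsilon}$ is NP-hard for large fixed $k$, and approximation within $(\log n)^{1-\epsilon}$ is impossible in polynomial time unless NP = ZPP.

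*Subject classifications:* Networks/graphs: multicommodity flows. Transportation: traffic models. Analysis of algorithms: computational complexity.

## 1 Introduction

A model for optimizing road traffic should allow many origins and destinations, and it should let congestion slow traffic down. It should also make vehicles on the same road share that delay: an optimizer must not be able to send selected cars at full speed through a jam. The last requirement is the FIFO property. Köhler, Langkau, and Skutella [12] pose the problem of finding a model of flow-dependent transit times that is both realistic and tractable. We study this problem for a whole class of models at once. As in [12], the test case is the *quickest flow problem*, which asks to satisfy given demands within the shortest time horizon.

**Fixed transit times.** For one commodity and fixed transit times, Ford and Fulkerson [7] obtain maximum flows over time from a static flow computation. The multicommodity problem is NP-hard [8], but Fleischer and Skutella [6] give a fully polynomial time approximation scheme (FPTAS) for it. FIFO holds automatically in this setting.

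**Models without FIFO.** In the inflow-dependent model of [12], the transit time of a flow unit is determined by the inflow rate at the moment it enters the arc. That paper relaxes the model to a time-expanded *fan graph* and to its static counterpart, the *bow graph*. For one commodity, it shows that the relaxation loses a factor of at most 2. It notes that the model permits overtaking, and it proposes the fan graph for multicommodity problems as well. Hall, Langkau, and Skutella [9] later obtained an FPTAS for quickest multicommodity flows with inflow-dependent transit times.

**Models with FIFO.** In the load-dependent model of Köhler and Skutella [13], all flow on an arc has the same speed. For one commodity, they give a $(2+\epsilon)$-approximation and rule out an approximation scheme unless P = NP. Whether their approach extends to more realistic problems is left open in [12]. The standard FIFO model of traffic theory is the kinematic wave model [14, 17], for which Bressan and Han [3] prove that multicommodity optima exist.

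Carey [4] observed that FIFO makes dynamic traffic assignment non-convex. Convex multicommodity formulations are known if FIFO is omitted [15] or if each commodity gets its own speed limits [19]. For the quickest flow problem in the FIFO models above, we know of no earlier approximation guarantee independent of the number of commodities, and of no super-constant hardness result.

**New results.** We allow flow to wait and to be reordered at nodes, as in [12]. We call a link model *regular* if it respects capacities and agrees with the steady-state transit times in a weak sense defined in Section 2. The inflow-dependent model (with or without FIFO imposed), the fan graph, the load-dependent model, and the kinematic wave model are all regular.

1. All regular FIFO models have the same optimal time horizon up to a factor of 12 (Theorem 1). A relation of this kind was noticed in [12] for one commodity and two particular models.
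2. A polynomial-time algorithm computes a single schedule that is feasible, and is an $O(\min\{k,\log n\})$-approximation, in every regular model (Theorem 2).
3. There are instances with $k$ commodities and $k^{O(k)}$ nodes that need time at most 18 in the inflow-dependent model, but time at least $k/8$ in every regular FIFO model (Theorem 3). The worst-case error of the fan graph is therefore $\Theta(k)$, and it is logarithmic in $n$ up to a factor $O(\log\log n)$.
4. In every regular FIFO model, approximation within $k^{1-\epsilon}$ is NP-hard for each large fixed $k$. There is no polynomial-time $(\log n)^{1-\epsilon}$-approximation unless NP = ZPP (Theorem 4).

The last two results use only acyclic networks and affine transit time functions. Thus the FPTAS of [9] depends on overtaking in an essential way. Unless P = NP, no regular FIFO model admits even a constant-factor approximation. At the same time, the bow graph is a nearly optimal tool for all of these models.

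**Related techniques.** The algorithm combines averaging over time, as in [6], with the bow graph and the rounding step of [12]. Its treatment of different time scales resembles the flattening of shop schedules in [18]. The lower bounds use the idea of jobs with different frequencies, due to Feige and Scheideler [5] and connected to graph coloring by Mastrolilli and Svensson [16]. Unlike jobs, our flow is divisible, chooses its own routes, and may share arcs, so the conflicts have to be created by FIFO itself.

Section 2 defines regular models, and Section 3 reduces those with FIFO to one combinatorial model. The algorithm follows in Section 4 and the lower bounds in Sections 5 and 6. Section 7 discusses what remains open. We do not try to optimize constants.

## 2 Preliminaries

**Basic definitions and notation.** The network $G=(V,E)$ is directed, has $n$ nodes, and may have parallel arcs. Arc $e$ has a finite capacity $u_e>0$ and a non-decreasing, left-continuous function $\tau_e:[0,u_e]\to(0,\infty)$. Here $\tau_e(x)$ is the transit time of a steady flow of rate $x$. The largest steady rate with transit time at most $\sigma$ is

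$$g_e(\sigma):=\max\big(\{0\}\cup\{x\in[0,u_e]:\tau_e(x)\le\sigma\}\big).$$

For algorithmic statements, capacities, demands, and the values $\tau_e(u_e)$ are rational input data, and $g_e$ can be evaluated in polynomial time. This covers step functions and piecewise linear functions.

Commodity $i\in[k]:=\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$ reachable from it, and a demand $D_i>0$. We view the commodity as an interval of *particles* of total measure, or *mass*, $D_i$. Sets of mass zero are ignored throughout.

A *flow over time* with time horizon $T$ measurably assigns to each particle an $s_i$-$t_i$-walk, with an entry time and an exit time in $[0,T]$ for every arc of the walk. A particle must leave an arc before or when it enters the next. Each passage through an arc is a *traversal*, and we also use this word for its time interval. The *traffic* on $e$ is the measure on pairs (entry time, exit time) given by the traversals of $e$.

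**Link models.** A *link model* $M$ specifies which traffics are allowed on an arc with given $u_e$ and $\tau_e$. It may be defined for only some transit time functions, but we require these to include the affine ones. Let $\mathrm{OPT}_M$ be the infimum of the time horizons of flows whose traffic is allowed on every arc. We call $M$ *regular* if the following conditions hold.

- **(R1)** In an allowed traffic, the mass entering $e$ during an interval of length $\sigma$ is at most $\sigma u_e$.
- **(R2)** In an allowed traffic, the traversals contained in an interval of length $\sigma$ have mass at most $\sigma g_e(\sigma)$.
- **(R3)** Take finitely many intervals $[b_j,b_j+2p_j]$ with disjoint interiors, and rates $x_j\le g_e(p_j)$. Then there is an allowed traffic with inflow rate $x_j$ on $[b_j,b_j+p_j)$ and zero elsewhere, in which the $j$th of these *platoons* has left by time $b_j+2p_j$.

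In short, at most $\sigma g_e(\sigma)$ units can cross the arc within time $\sigma$, and this amount can cross an empty arc within time $2\sigma$. A model is *FIFO* if, in every allowed traffic, no traversal starts strictly later and ends strictly earlier than another.

**Examples.** We drop the index $e$. In each example the inflow rate is at most $u$.

(a) *The inflow-dependent model* [12]. Flow that enters while the inflow rate is $x$ takes time $\tau(x)$. The *FIFO restriction* of this model allows only those of its traffics that obey FIFO.

(b) *The fan model.* For every $\sigma$, flow with transit time at most $\sigma$ enters at rate at most $g(\sigma)$. These are the constraints of the regulating arcs of the fan graph [12], written in continuous time. Every traffic of (a) is allowed.

(c) *The load-dependent model* [13]. Let $\tau$ be continuous, extend it as a constant beyond $u$, and let $\Phi$ be the inverse of $x\mapsto x\tau(x)$. The arc has length 1. When it holds mass $\ell>0$, all flow on it moves at speed $\Phi(\ell)/\ell=1/\tau(\Phi(\ell))$.

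(d) *The kinematic wave model* [14, 17]. In addition, let $x\tau(x)$ be convex. The density $\rho$ along the arc is the entropy solution of $\partial_\theta\rho+\partial_z\Phi(\rho)=0$ with free outflow, and particles move at speed $\Phi(\rho)/\rho$. The cumulative inflow and outflow satisfy the Lax–Hopf formula (see [3, Section 2.1])

$$F^{\rm out}(\theta)=\min_{\theta'\le\theta}\big(F^{\rm in}(\theta')+\beta(\theta-\theta')\big),\qquad \beta(\sigma):=\max_{0\le x\le u}x\,(\sigma-\tau(x)).$$

**Lemma 1.** *All these models are regular. The FIFO restriction of (a) and the models (c) and (d) are FIFO.*

*Proof.* Condition (R1) and the statement on FIFO follow from the definitions.

In (a) and (b), flow with transit time at most $\sigma$ enters at rate at most $g(\sigma)$, which gives (R2). Letting the $j$th platoon travel with transit time $\tau(x_j)\le p_j$ gives (R3) and respects FIFO.

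In (c), let $A>0$ be the mass of the traversals contained in an interval of length $\sigma$. Let $m(\theta)\le A$ be the part of it that is on the arc at time $\theta$. Each traversal covers distance 1, and the speed is non-increasing in the load. Hence
$$A\le\int\Phi(m(\theta))\,d\theta\le\sigma\,\Phi(A).$$
For $x:=A/\sigma\le u$, this gives $x\tau(x)\le A=x\sigma$. So $x\le g(\sigma)$, which is (R2). For (R3), a platoon of rate $0<x\le g(p)$ has mass $A=xp\ge x\tau(x)$. Alone on the arc, it moves at speed at least $\Phi(A)/A\ge 1/p$.

In (d), FIFO bounds the mass of the traversals inside $[\theta,\theta+\sigma]$ by
$$\max\{0,F^{\rm out}(\theta+\sigma)-F^{\rm in}(\theta)\}\le\beta(\sigma)\le\sigma g(\sigma).$$
If a platoon of rate $x\le g(p)$ enters an empty arc, the maximum principle keeps the density at most $x\tau(x)$. Its speed is therefore at least $1/\tau(x)\ge1/p$. □

The following consequence of (R2) will be used several times.

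**Observation 1.** *Consider a flow with time horizon $T$ in a regular model. Every traversal of $e$ lasts at least $\tau_e(0)$. The traversals of $e$ lasting at most $\sigma$ have mass at most $2T g_e(2\sigma)$.*

*Proof.* For the first claim, apply (R2) to all rational intervals shorter than $\tau_e(0)$. For the second, apply (R2) to $[0,T]$ if $\sigma\ge T$. Otherwise, each traversal in question lies in one of the intervals $[j\sigma,(j+2)\sigma]$ with $0\le j<\lfloor T/\sigma\rfloor$. Each of these accounts for mass at most $2\sigma g_e(2\sigma)$. □

## 3 A Common Model for Flows with the FIFO Property

A *plan* with time horizon $T$ chooses on each arc finitely many closed subintervals of $[0,T]$ with disjoint interiors, called *slots*. It assigns to every particle a walk from its source to its sink, and a slot on each arc of the walk. Two conditions must hold.

- Each slot of a particle ends no later than its next slot begins.
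- A slot of length $2p$ on arc $e$ receives mass at most $p\,g_e(p)$.

This definition does not refer to any link model. To carry out a plan, we feed the particles of each slot into the arc at a constant rate during the first half of the slot. By (R3), they arrive by the end of the slot, and they then wait for their next one.

**Observation 2.** *A plan with time horizon $T$ yields a feasible flow with time horizon $T$ in every regular model.*

Plans are very special flows, since an arc is emptied after every platoon. Under FIFO, this restriction costs only a constant factor.

**Lemma 2.** *If a regular FIFO model admits a flow with time horizon $T$, then there is a plan with time horizon $12T$.*

*Proof.* Fix an arc $e$ and write each traversal as $[m-r,m+r]$. Let $S$ be the support of the traffic in the coordinates $(m,r)$. This set is compact, and $r\ge\tau_e(0)/2$ on it by Observation 1. By FIFO, no interval of $S$ lies in the interior of another. Equivalently,

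$$|r-r'|\le|m-m'|\qquad\text{for all }(m,r),(m',r')\in S. \tag{1}$$

Choose $(m_1,r_1)\in S$ with $m_1$ minimal. Given $(m_j,r_j)$, set $J_j:=[m_j,m_j+r_j/2)$ and choose $(m_{j+1},r_{j+1})\in S$ with $m_{j+1}\ge m_j+r_j/2$ minimal. This process stops after finitely many steps, and the disjoint intervals $J_j$ cover all midpoints.

Consider a traversal with midpoint $m_j+y\in J_j$. By (1), its radius lies between $r_j-y$ and $r_j+y$. Since $0\le y<r_j/2$, the traversal contains $J_j$ and is contained in $[m_j-r_j,m_j+2r_j]$. By (R2), all traversals with midpoint in $J_j$ together have mass at most $3r_j\,g_e(3r_j)$.

Assign these traversals to the slot obtained by multiplying the closure of $J_j$ by 12. This slot has length $2\cdot3r_j$, so it is not overloaded. Since every traversal contains its interval $J_j$, the slots of each particle are in the correct order. □

Combining Observation 2 and Lemma 2 gives the first main result.

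**Theorem 1.** *Let $M$ and $M'$ be regular FIFO models. On every instance for which both are defined, and for any number of commodities, $\mathrm{OPT}_{M'}\le12\,\mathrm{OPT}_M$.*

## 4 Approximate Solutions to the Quickest Multicommodity Flow Problem

### 4.1 From Static Flows to Plans

A *labeled flow* is a finite family of source-sink paths $P$ with rates $y_P$ and with a label $p_{P,e}>0$ for each $e\in P$. Let $y(e,p)$ be the total rate of the paths that use $e$ with label $p$. We require $y(e,p)\le g_e(p)$. The *length* of a path is the sum of its labels.

**Lemma 3.** *Consider a labeled flow whose paths have length at most $\Lambda$, and let $\Theta>0$. There is a plan that sends mass $\Theta y_P$ along every path $P$, with the following time horizon.*

*(i) If only one label occurs on each arc, the time horizon is $2(\Theta+2\Lambda)$. On an arc $e$ with label $p$, the slots have the form $[2jp,2(j+1)p]$ with $j\in\mathbb Z$, and each receives mass at most $p\,y(e,p)$.*

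*(ii) If at most $\lambda$ different labels occur in the whole network, the time horizon is $2\lambda(\Theta+2\Lambda)$.*

*Proof.* Spread the particles of $P$ over offsets $\xi\in[0,\Theta)$ with density $y_P$. Starting at time $\xi$, give a particle consecutive windows of lengths $2p_{P,e}$, one for each arc of $P$. A window of length $2p$ starting at $\theta$ contains the *grid interval* $[jp,(j+1)p]$ with $j=\lceil\theta/p\rceil$. Assign the traversal to this grid interval.

The grid intervals of a particle follow one another and lie in $[0,\Theta+2\Lambda]$. For fixed $P$ and $e$, the offsets assigned to one grid interval of length $p$ form an interval of length at most $p$. On arc $e$, this grid interval therefore receives mass at most $p\,y(e,p)\le p\,g_e(p)$.

In case (i), the grid intervals used on an arc have disjoint interiors. Multiplying all times by 2 gives the plan.

In case (ii), take the grid intervals in $[0,\Theta+2\Lambda]$ for all labels, and list them by non-decreasing right endpoint. Give them consecutive slots in this order, each twice as long as its grid interval, and use these slots on all arcs. The order along every path is preserved. The slots have total length at most $2\lambda(\Theta+2\Lambda)$. □

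### 4.2 The Bow Graph Relaxation

For a candidate time horizon $T$, let
$$\lambda:=\lceil\log_2n\rceil+1,\qquad \Pi:=\{2T/2^j:0\le j<\lambda\}.$$
We consider static flows in a bow graph that has, for each $e\in E$, one bow arc of transit time $p$ for every $p\in\Pi$. Explicitly, LP($T$) is the following system in the variables $y^i_{e,p}\ge0$:

$$\Big(\sum_{p\in\Pi}y^i_{e,p}\Big)_{e\in E}\ \text{ is a static $s_i$-$t_i$-flow of value }\frac{D_i}{2T}\qquad(i\in[k]), \tag{2}$$

$$\sum_{i\in[k]}\ \sum_{p'\le p}y^i_{e,p'}\le g_e(p)\qquad(e\in E,\ p\in\Pi), \tag{3}$$

$$\sum_{e\in E}\sum_{p\in\Pi}p\,y^i_{e,p}\le3D_i\qquad(i\in[k]). \tag{4}$$

**Lemma 4.** *If some regular model admits a flow with time horizon $T$, then* LP($T$) *is feasible.*

*Proof.* Label a traversal of duration $\sigma$ with the smallest $p\in\Pi$ such that $p\ge2\sigma$. Then $p\le4\sigma+2T/n$. Delete the cycles from each walk. The remaining labels of a particle add up to at most $6T$.

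Let $y^i_{e,p}$ be the mass of the remaining traversals of $e$ by commodity $i$ with label $p$, divided by $2T$. Then (2) and (4) hold. A traversal with label at most $p$ lasts at most $p/2$, so Observation 1 gives (3). □

**Lemma 5.** *From a solution of* LP($T$)*, a plan with time horizon at most $56\min\{k,\lambda\}\,T$ can be computed in polynomial time.*

*Proof.* We construct two plans and take the better one.

For the first plan, decompose each $y^i$ into labeled paths and cycles, and discard the cycles. By (4), paths longer than $12T$ carry a total rate of at most $D_i/(4T)$. Discard them too, and scale the remaining paths down to total rate $D_i/(4T)$. Lemma 3(ii) with $\Theta=4T$ and $\Lambda=12T$ gives time horizon $56\lambda T$.

For the second plan, we treat the commodities one after another, using the rounding of [12, Section 4]. For commodity $i$, compute a static $s_i$-$t_i$-flow $z=(z_{e,p})$ that satisfies (3) on its own and maximizes
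$$12T|z|-\sum_{e,p}p\,z_{e,p},$$
where $|z|$ is the flow value. Since $y^i$ has objective value at least $3D_i$, we get $|z|\ge D_i/(4T)$.

Label each flow-carrying arc $e$ with the largest $p$ for which $z_{e,p}>0$. By (3), the total flow on $e$ is at most $g_e(p)$. Every $s_i$-$t_i$-path of flow-carrying arcs has length at most $12T$, since otherwise reducing $z$ slightly along the corresponding pairs $(e,p)$ would improve the objective. Decompose the flow into paths and scale it to value $D_i/(4T)$. Lemma 3(i) now serves commodity $i$ within time $56T$.

In both constructions there are only $O(n)$ grid intervals. The offsets of each path thus split into polynomially many intervals whose particles use the same slots, and the plans can be written down in polynomial time. □

> 1) Let $T$ be the largest power of two with $T\le D_1/\sum_e u_e$.
> 2) Double $T$ until LP($T$) is feasible.
> 3) Output the better of the two plans of Lemma 5.

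**Fig. 1.** The algorithm of Theorem 2.

**Theorem 2.** *The algorithm in Figure 1 runs in polynomial time. In every regular model $M$ defined on the instance, its plan yields a feasible flow with time horizon at most*
$$112\,\min\{k,\lceil\log_2n\rceil+1\}\cdot\mathrm{OPT}_M .$$

*Proof.* By (R1), the initial value of $T$ is at most $\mathrm{OPT}_M$. By Lemma 4, so is every value for which LP($T$) is infeasible. The final value is therefore at most $2\,\mathrm{OPT}_M$. The guarantee follows from Lemma 5 and Observation 2.

To bound the number of doublings, send the commodities one after another along single paths, using one slot of length $2\max\{\tau_e(u_e),D_i/u_e\}$ per arc. The time horizon of this plan has polynomial encoding length and is an upper bound on $\mathrm{OPT}_M$. □

## 5 A Lower Bound on the Price of FIFO

The algorithm never runs two time scales at once. We now construct networks in which FIFO forces essentially this behavior.

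### 5.1 The Network

Let $k\ge2$. An undirected graph $H$ is *$k$-graded* if its vertices are partitioned into non-empty *levels* $W_1,\dots,W_k$ such that each vertex has no neighbor in its own level and at most one neighbor in each other level. Let $h$ be the number of its vertices, $\alpha(H)$ its independence number, and $\chi(H)$ its chromatic number. Put

$$q:=(64k)^2,\qquad a_i:=q^{-i},\qquad d_i:=q^{-ki},\qquad\delta:=a_k/k .$$

Level $i$ will operate on the time scale $a_i$ and at the rate $d_i$. Higher levels are thus faster and carry less flow.

The instance $I(H)$ consists of $q^k$ consecutive *sites*. For each level $i$, we partition the sites into $q^{k-i}$ *$i$-blocks* of $q^i$ consecutive sites. For every vertex $v\in W_i$ and every site $j$, we create the following.

- A *main arc* $e(v,j)$ with two new end nodes, capacity $2d_i$, and transit time function
$$\tau(x)=\frac\delta2+\frac{a_i\,x}{4d_i}.$$
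- A *lane*, which is a path from a node $z(v,j-1)$ to a node $z(v,j)$. It first uses the main arcs $e(v',j)$ of the neighbors $v'$ of $v$ in lower levels, in increasing order of level. It then uses $e(v,j)$. Its end nodes and these main arcs are joined by at most $k+1$ new arcs, called *connectors of level $i$*. Each has capacity $d_i$ and constant transit time $a_i/k$.

In the first site of an $i$-block, the lane starts at $s_i$ instead. In the last site of an $i$-block, it ends at $t_i$ instead. The demand of commodity $i$ is
$$D_i:=d_i\,|W_i|\,q^{k-i}.$$

The network is acyclic, has affine transit time functions, and has at most $3hq^k+2k$ nodes. Since $H$ is graded, the lanes through a main arc belong to pairwise different levels. This gives the following.

**Observation 3.** *A path through a site that uses connectors of only one level is a lane.*

### 5.2 Bounds on the Optimal Time Horizon

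**Lemma 6.** *The instance $I(H)$ has a plan with time horizon $18\chi(H)$. In the inflow-dependent model, it has a flow with time horizon 18.*

*Proof.* For $v\in W_i$ and an $i$-block, the lanes of $v$ in this block form an $s_i$-$t_i$-path. Give this path rate $d_i$. With $\Theta=1$, these paths meet all demands.

On such a path, label the connectors with $a_i/k$, the main arcs of $v$ with $a_i$, and all other main arcs with $\delta$. The labels in one site add up to at most
$$(k+1)a_i/k+a_i+(k-1)\delta\le4a_i .$$
Every path therefore has length at most $\Lambda=4$.

A main arc of a vertex in $W_i$ carries rate $d_i$ from its *own* lane. It carries rate at most $\sum_{l>i}d_l\le2q^{-k}d_i$ from the other, *foreign*, lanes. Its transit time function satisfies

$$\tau(2d_i)\le a_i\qquad\text{and}\qquad\tau(4q^{-k}d_i)=\delta/2+a_iq^{-k}\le\delta. \tag{5}$$

Thus we have a labeled flow, with a factor of 2 to spare on the main arcs.

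If we keep only the paths of an independent set of $H$, then no main arc carries both own and foreign flow. Lemma 3(i) serves these paths within time 18. Serving the color classes one after another proves the first claim.

For the second claim, temporarily replace each main arc by two copies, one for own and one for foreign flow. Lemma 3(i) gives a plan for all paths with time horizon 18. Both labels on a main arc are integer multiples of $\delta$. Hence each platoon enters during a union of intervals $[m\delta,(m+1)\delta)$ with $m\in\mathbb Z$.

Now merge the two copies. Let own flow enter only in the first halves of these intervals and foreign flow only in the second halves, both at twice their former rate. By (5), the inflow-dependent transit time of each particle is at most its label. So every traversal stays within its slot. □

In the last construction, foreign flow keeps overtaking own flow. The next lemma shows that nothing comparable is possible under FIFO, however the flow is split, routed, or stored.

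**Lemma 7.** *In every regular FIFO model, a flow for $I(H)$ has time horizon $T\ge h/(8\alpha(H))$.*

*Proof.* The levels are independent sets, so $h/\alpha(H)\le k$. We may therefore assume $T\le k$.

*Step 1: choosing a site.* A *visit* is the passage of a particle through a site, from entering its first arc there to leaving its last. A visit of commodity $i$ is *brief* if it lasts at most $4ka_i$. The *weight* of a set of visits of commodity $i$ is its mass divided by $d_i$, and weights are added over commodities.

A particle of commodity $i$ starts at the beginning of an $i$-block and finishes at the end of one. It therefore makes at least $q^i$ visits. At most $T/(4ka_i)\le q^i/4$ of them are not brief. The brief visits thus have total weight at least
$$\sum_i\tfrac34\,q^iD_i/d_i=\tfrac34\,q^kh.$$
Fix a site in which they have weight at least $3h/4$. From now on we consider only brief visits to this site, and we write $e(v)$ for its main arcs.

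*Step 2: most of these visits follow a lane and spend a long time on its last main arc.* A brief visit of commodity $i$ uses no connector of a lower level. Indeed, by Observation 1 this would take time at least $qa_i/k>4ka_i$.

By (R1), a connector of level $l$ carries mass at most $kd_l$. The visits of commodities $i<l$ that use it have weight at most $kd_l/d_{l-1}=kq^{-k}$. Discard these visits for all of the at most $(k+1)h$ connectors. This removes weight at most $h/8$. By Observation 3, each remaining visit of commodity $i$ follows the lane of some $v\in W_i$. We call it a *$v$-visit*.

Let $\sigma_i:=a_i/(128k)$. For $v\in W_i$, Observation 1 bounds the mass of the traversals of $e(v)$ lasting at most $\sigma_i$ by
$$2k\,g_{e(v)}(2\sigma_i)\le2k\cdot\frac{8d_i\sigma_i}{a_i}=\frac{d_i}8 .$$
Discard the $v$-visits that traverse $e(v)$ so quickly. If $w_v$ denotes the weight of the remaining $v$-visits, then

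$$\sum_vw_v\ge\frac{3h}4-\frac h8-\frac h8=\frac h2. \tag{6}$$

*Step 3: busy times.* For $v\in W_i$, cut the time axis into half-open cells of length $\sigma_i/2$. Mark a cell if a remaining $v$-visit enters $e(v)$ during the preceding cell. That particle stays on $e(v)$ throughout the marked cell.

By (R1), the $v$-visits entering $e(v)$ during one cell have weight at most $\sigma_i$. Hence at least $w_v/\sigma_i$ cells are marked. Let $B_v\subseteq[0,T]$ be the union of the middle halves of the marked cells. Its measure satisfies $|B_v|\ge w_v/4$, and it has the following property.

> (∗) For each $\theta\in B_v$, some remaining $v$-visit enters $e(v)$ strictly before $\theta-\sigma_i/8$ and leaves it strictly after $\theta$.

*Step 4: neighbors are never busy together.* Let $v\in W_i$ and $v'\in W_l$ be adjacent, with $i<l$. Suppose that $\theta\in B_v\cap B_{v'}$. By (∗), some brief $v'$-visit is on $e(v')$ at time $\theta$. Its lane contains $e(v)$ before $e(v')$, so it has already left $e(v)$. Since the visit is brief, it entered $e(v)$ no earlier than
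$$\theta-4ka_l\ \ge\ \theta-4ka_i/q\ =\ \theta-\sigma_i/8 .$$
It has therefore overtaken, on $e(v)$, the $v$-visit given by (∗). This contradicts FIFO.

Thus $\{v:\theta\in B_v\}$ is an independent set for every $\theta$. Integrating over $[0,T]$ and using (6) gives
$$\alpha(H)\,T\ge\sum_v|B_v|\ge h/8 .\qquad\square$$

The complete graph on $k$ vertices is $k$-graded and has independence number 1. Lemmas 6 and 7 therefore give the following result.

**Theorem 3.** *For every $k\ge2$ there is an acyclic instance with $k$ commodities, $k^{O(k)}$ nodes, and affine transit time functions with the following property. Its optimal time horizon is at most 18 in the inflow-dependent model and in the fan model, and at least $k/8$ in every regular FIFO model.*

Theorem 2, applied to the fan model or the inflow-dependent model, gives the corresponding upper bound.

**Corollary 1.** *Let $M$ be a regular FIFO model. The worst-case ratio of $\mathrm{OPT}_M$ to the optimum of the fan model is $\Theta(k)$ as a function of $k$. As a function of $n$, it is $\Omega(\log n/\log\log n)$ and $O(\log n)$. The same holds with the inflow-dependent model in place of the fan model.*

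## 6 Hardness of Approximation

By Observation 2 and Lemmas 6 and 7, every regular FIFO model $M$ satisfies

$$\frac{h}{8\,\alpha(H)}\ \le\ \mathrm{OPT}_M(I(H))\ \le\ 18\,\chi(H). \tag{7}$$

It remains to produce $k$-graded graphs with a coloring gap of almost $k$. We use two known results.

**Fact 1** (Khot [11]; used in this form in [16]). *For every sufficiently large constant $K$ there is a constant $\Delta$ such that, with $\gamma:=K^{-(\log K)/25}$, the following problem is NP-hard. Given a graph $\Gamma$ with $\nu$ vertices and maximum degree at most $\Delta$, distinguish $\chi(\Gamma)\le K$ from $\alpha(\Gamma)\le\gamma\nu$.*

**Fact 2** (explicit expanders [1] and the hitting property of their walks [2, 10]). *For every $\gamma>0$ there is a constant $d$ such that, for all large $\nu$, one can construct in polynomial time a $d$-regular graph on $\nu$ vertices whose non-trivial eigenvalues have absolute value at most $\gamma d$. For vertex sets $U_1,\dots,U_r$ of size at most $\gamma\nu$, at most a fraction $(2\gamma)^{r-1}$ of its walks $(x_1,\dots,x_r)$ satisfy $x_c\in U_c$ for all $c$.*

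Fix $0<\epsilon<1$. Choose $K$ so large that Fact 1 applies and $K\le(2\gamma)^{-\epsilon/4}$. This fixes $\gamma$, $\Delta$, and $d$. For a given $k$, put

$$r:=1+\Big\lceil\frac{\ln k}{\ln(1/(2\gamma))}\Big\rceil,\qquad R:=2\Delta r,\qquad Y:=d^{\,r-1},\qquad b:=\lceil100R\ln k\rceil .$$

Then $Y=k^{O(1)}$, $rb=O(\log^3k)$, and $K^r\le K^2k^{\epsilon/4}$. For all large $k$ we therefore have $b\le k$ and

$$(2\gamma)^{r-1}\le1/k,\qquad K^r\le k^{\epsilon/3},\qquad rb+1\le k^{\epsilon/3}. \tag{8}$$

We will take a derandomized graph product as in [2] and thin it out until it is graded. The thinning is described by a *template*. A template assigns one of $R$ *types* to each unordered pair of distinct levels. It also assigns a permutation $\pi_{ij}$ of $[Y]$ to each ordered pair $(i,j)$ of distinct levels.

A template is *good* if, for every type and all sets $A,B\subseteq[Y]\times[k]$ of size $bY$, there are a pair $\{i,j\}$ of this type and a number $y$ such that $(y,i)\in A$ and $(\pi_{ij}(y),j)\in B$.

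**Lemma 8.** *For large $k$, a template whose types and permutations are chosen independently and uniformly at random is good with probability at least $3/4$.*

*Proof.* Fix a type and sets $I,J\subseteq[k]$ of size $b$. At least $b(b-1)/2\ge b^2/4$ unordered pairs of distinct levels have one element in $I$ and the other in $J$. By the Chernoff bound, the probability that fewer than $b^2/(8R)$ of them have the given type is at most
$$\exp\big(-b^2/(32R)\big)\le k^{-3b}.$$
There are at most $Rk^{2b}$ choices of the type, $I$, and $J$. So, except with probability $Rk^{-b}$, every such product $I\times J$ contains at least $b^2/(8R)$ pairs of each type. Fix an assignment of types with this property.

Now fix a type and sets $A,B$. Let $\varphi_i$ and $\psi_i$ be the densities of $A$ and $B$ in $[Y]\times\{i\}$. Both vectors lie in the polytope $\{\varphi\in[0,1]^k:\sum_i\varphi_i=b\}$, whose vertices are the indicator vectors of $b$-element sets. A bilinear function attains its minimum at a pair of vertices. Hence
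$$\sum\varphi_i\psi_j\ge b^2/(8R),$$
where the sum is over the ordered pairs $(i,j)$ of the given type.

The permutation $\pi_{ij}$ fails to connect $A$ to $B$ with probability at most $(1-\psi_j)^{\varphi_iY}\le\exp(-\varphi_i\psi_jY)$. By independence, all permutations of the given type fail with probability at most
$$\exp\big(-Yb^2/(8R)\big)\le k^{-12bY}.$$
There are at most $R\binom{kY}{bY}^2\le Rk^{2bY}$ choices of the type, $A$, and $B$. The total failure probability is thus at most $2Rk^{-b}\le1/4$. □

**Lemma 9.** *Let $k$ and $\nu$ be large. From a template and a graph $\Gamma$ with $\nu$ vertices and maximum degree at most $\Delta$, one can construct, in time polynomial in $\nu$ and $k$, a $k$-graded graph $H$ with $h=\nu kY$ vertices such that:*

*(i) if $\chi(\Gamma)\le K$, then $\chi(H)\le k^{\epsilon/3}$;*

*(ii) if $\alpha(\Gamma)\le\gamma\nu$ and the template is good, then $h/\alpha(H)\ge k^{1-\epsilon/3}$.*

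*Proof.* Greedily partition the edges of $\Gamma$ into $2\Delta$ matchings, and orient the edges arbitrarily. Identify the types with the pairs $(c,m)\in[r]\times[2\Delta]$.

Place the expander of Fact 2 on the vertex set of $\Gamma$, and let $X$ be the set of its walks $x=(x_1,\dots,x_r)$. Then $|X|=\nu Y$. For each position $c$ and vertex $v$, the set $X(c,v):=\{x\in X:x_c=v\}$ has exactly $Y$ elements. Number them from 1 to $Y$.

The levels of $H$ are $W_i:=X\times\{i\}$. For every ordered pair $(i,j)$ of type $(c,m)$, every oriented edge $(v,v')$ of the $m$th matching, and every $y\in[Y]$, join

$$\big(\text{walk number $y$ of }X(c,v),\ i\big)\qquad\text{to}\qquad\big(\text{walk number $\pi_{ij}(y)$ of }X(c,v'),\ j\big).$$

To see that $H$ is graded, consider a vertex $(x,i)$ and another level $j$. The pair $\{i,j\}$ determines $(c,m)$, and $x_c$ lies on at most one edge of the $m$th matching. If $x_c$ is the tail of that edge, the neighbor of $(x,i)$ in $W_j$ is determined by $\pi_{ij}$. If it is the head, the neighbor is determined by $\pi_{ji}^{-1}$.

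For (i), take a $K$-coloring of $\Gamma$ and color $(x,i)$ with the tuple of colors of $x_1,\dots,x_r$. This is a proper coloring with at most $K^r\le k^{\epsilon/3}$ colors.

For (ii), let $S$ be independent in $H$. Let $U_c$ be the set of vertices $v$ for which $S$ has at least $bY$ elements in $X(c,v)\times[k]$. If $U_c$ contained both ends of an edge of $\Gamma$, the good template would give an edge of $H$ inside $S$. So $U_c$ is independent in $\Gamma$, and $|U_c|\le\gamma\nu$.

By Fact 2 and (8), at most $k|X|(2\gamma)^{r-1}\le|X|$ vertices $(x,i)$ have $x_c\in U_c$ for all $c$. By the definition of the sets $U_c$, there are at most $r\nu bY=rb|X|$ other vertices in $S$. Hence $|S|\le(rb+1)|X|\le k^{\epsilon/3}h/k$. □

We can now state the main result of this section. It applies even to algorithms that only estimate the optimal value.

**Theorem 4.** *Let $M$ be a regular FIFO model and $0<\epsilon<1$. The following statements hold for acyclic networks with affine transit time functions.*

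*(a) For every sufficiently large fixed number $k$ of commodities, it is NP-hard to approximate $\mathrm{OPT}_M$ within a factor of $k^{1-\epsilon}$.*

*(b) If the number of commodities is part of the input, no polynomial-time algorithm approximates $\mathrm{OPT}_M$ within a factor of $(\log n)^{1-\epsilon}$, unless* NP = ZPP.

*Proof.* Map an instance $\Gamma$ of Fact 1 to $I(H)$, where $H$ is given by Lemma 9. This takes time $\nu^{O(1)}k^{O(k)}$. By (7), the optimum is at most $18k^{\epsilon/3}$ if $\chi(\Gamma)\le K$. It is at least $k^{1-\epsilon/3}/8$ if $\alpha(\Gamma)\le\gamma\nu$ and the template is good. The ratio of these bounds is $k^{1-2\epsilon/3}/144$.

For (a), a good template exists by Lemma 8. It does not depend on $\Gamma$, so it can be built into the reduction. The ratio exceeds $k^{1-\epsilon}$ for large $k$.

For (b), choose $k:=\lfloor\ln\nu/\ln\ln\nu\rfloor$ and a random template. The reduction runs in polynomial time, so $\log n=O(\log\nu)$. The ratio then exceeds $(\log n)^{1-\epsilon}$ for large $\nu$. An approximation algorithm would let us accept every $K$-colorable graph and reject every graph with $\alpha(\Gamma)\le\gamma\nu$ with probability at least $3/4$. This gives NP ⊆ coRP, which implies NP = ZPP. □

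## 7 Concluding Remarks

For quickest flows with storage at nodes, the choice among regular FIFO models changes the optimum by only a constant factor. Whether overtaking is allowed matters much more. The inflow-dependent model has an FPTAS [9], whereas under FIFO the best possible ratio is $k^{1-o(1)}$ unless P = NP, and $(\log n)^{1-o(1)}$ unless NP = ZPP. The static bow graph of [12] suffices to attain these bounds.

Three questions remain open. First, the bounds of Corollary 1 in terms of $n$ differ by a factor of $\log\log n$. Second, our lower-bound instances have large ratios $\tau_e(u_e)/\tau_e(0)$ and demands of very different sizes. It would be useful to know the best ratio when these quantities are bounded. Third, plans rely on unlimited storage at nodes. The lower bound of Lemma 7 remains valid when storage is restricted, but Theorems 1 and 2 do not cover that case, and so do not cover queues that spill back onto upstream roads.
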